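# Trust-Region POD for Two-Dimensional Flow Control without a Gradient Error Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Arian, Fahl and Sachs for trust-region proper orthogonal decomposition (TRPOD) assumes that the reduced gradients are accurate along the steps and that the models have bounded curvature. It yields a subsequence of reduced gradients tending to zero. We remove both assumptions by changing only the way the POD basis is updated. The setting is Dirichlet boundary control of the two-dimensional Navier–Stokes equations, with controls switched on smoothly from a steady flow. The trial controls must stay bounded, which is automatic with a Tikhonov term. If old modes are retained and rejected steps also supply snapshots, the whole sequence of reduced gradients tends to zero. If a randomly perturbed control is occasionally simulated as well, the true gradients tend to zero almost surely. No full order adjoint equation, sensitivity equation or error estimator is needed. We also give mesh independent iteration bounds under an energy criterion for the POD order and a strictly expanding radius update.

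**Key words.** proper orthogonal decomposition, Navier–Stokes, flow control, trust region, adjoint-free optimization

**Subject classification.** Applied Numerical Mathematics

## 1. Introduction

We study the control of a time-dependent flow by reduced order models that are built from flow simulations alone. The TRPOD method of Arian, Fahl and Sachs [3] replaces the objective $f$, near the current control $u_k$, by a POD based model $m_k$, and computes a step $s_k$ within a trust region. Let $g_k=\nabla m_k(u_k)$. Building on Toint [18] and Carter [4], Theorem 4.4 of [3] proves $\liminf\|g_k\|=0$. Besides standard assumptions on $f$, it requires a uniform bound on the curvature of the models and the gradient error condition

$$|(g_k-\nabla f(u_k))^Ts_k|\le\zeta\,\|g_k\|\,\|s_k\|\quad\text{for large }k, \tag{1.1}$$

where $\zeta<1-\eta_2$ and $\eta_2$ is the threshold for enlarging the radius. Nothing in the method enforces (1.1), and the conclusion does not concern $\nabla f$. The last section of [3] anticipates that good model gradients require sensitivity or adjoint information.

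Later work reaches stationarity for $f$ by controlling the gradient error through error bounds or indicators [12, 20]. Certified reduced basis and hyperreduced trust-region methods obtain this control from full order adjoint or sensitivity solutions [11, 16, 19]. The adaptive POD method of [10] for linear-quadratic problems also uses adjoint snapshots. Derivative-free methods avoid such solutions, at a cost that grows with the number $n$ of control variables [5, 14].

Our approach keeps the step computation, acceptance test and radius update of [3]. In each iteration it appends to the basis at least one POD mode of the part of the new flow data that the basis misses. With probability $p$ it also simulates one randomly perturbed control. An iteration thus costs at most $1+p$ flow solutions on average. For the problem of section 2 (two dimensions, continuous time, smooth start from a steady flow) and bounded trial controls, we prove the following.

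* The full sequence $g_k$ tends to zero, even for $p=0$. Neither (1.1) nor a curvature bound is assumed.
* If $p>0$, then $\nabla f(u_k)\to0$ almost surely.
* Let $p>0$, let the radius expansion factor exceed one, and let the new modes carry a fixed fraction of the missing energy. Then $\|\nabla f(u_k)\|\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ expected iterations, uniformly in the mesh. The bound is also uniform in $n$ if the control basis has summable $H^2$ norms. For fixed $n$ and sufficiently accurate subproblem solutions it improves to $O(|\log\varepsilon|^{n+1})$.

Boundedness is automatic if $f$ has a Tikhonov term. Without one, the conclusion of [3] still holds for our method under the curvature hypothesis alone. To our knowledge, these are the first convergence results for TRPOD in which the gradient error is neither assumed small nor monitored.

Several ingredients are known. Accumulating state snapshots goes back to Afanasiev and Hinze [2]. POD of projection errors is the basic step of the POD-greedy method [8], and time derivative snapshots come from [13]. The random perturbations are modeled on randomized range finding [9]. Our proofs use polydisc expansions as in [6], a determinant potential as in [1], the limit space of nested Galerkin methods as in [15], and standard trust-region arguments [7]. The main point is that a first order error of the model along a step reveals flow data that the basis misses, and the total energy of the data that can be added to the basis is finite.

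Section 2 derives estimates for the reduced models, and section 3 states the algorithm. Section 4 contains the convergence theory. Section 5 shows by two examples why the changes to the snapshots are needed, and section 6 discusses the scope of the results.

## 2. Reduced Order Modeling of the Controlled Flow

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, and $\nu>0$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\Omega)$, $|\cdot|_4$ for the $L^4(\Omega)$ norm, and $\|\cdot\|$ for the Euclidean norm. Let $V$ be a closed subspace of $\{z\in H^1_0(\Omega)^2:\operatorname{div}z=0\}$, with norm $\|z\|_V=|\nabla z|$. The whole space gives the Navier–Stokes equations, and a finite dimensional $V$ gives a divergence-free discretization.

Put $b(v,w,z)=-\int_\Omega((v\cdot\nabla)z)\cdot w\,dx$. For $z\in V$ we have [17]

$$|b(v,w,z)|\le|v|_4|w|_4\|z\|_V,\qquad |z|_4^2\le C|z|\,\|z\|_V, \tag{2.1}$$

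and $b(v,z,z)=0$ if $v\in H^1(\Omega)^2$ is solenoidal.

Let $y_0,G\in H^1(\Omega)^2$ be solenoidal. The field $G$ extends the boundary profile of the actuator. The initial flow $y_0$, which may be zero, is steady:

$$\nu(\nabla y_0,\nabla z)+b(y_0,y_0,z)=0\quad\text{for all }z\in V.$$

Let $Z_1=\{a\in H^1(0,T):a(0)=0\}$ and $Z_2=\{a\in H^2(0,T):a(0)=\dot a(0)=0\}$. A control $u\in\mathbb R^n$ determines the actuator amplitude

$$a=\Lambda u=\sum_{i=1}^nu_i\varphi_i,\qquad\varphi_i\in Z_2 .$$

In order to vary $n$, we take the $\varphi_i$ from a fixed sequence with

$$\sigma_i=\|\varphi_i\|_{H^2},\qquad 0<\sigma=\sum_{i\ge1}\sigma_i<\infty. \tag{2.2}$$

For a single $n$, summability is no restriction, since the sequence may be continued by zeros.

For a closed subspace $W\subset V$, let $W'$ be its dual with respect to the $L^2$ pairing, and let

$$X_W=\{w\in L^2(0,T;W):\ \dot w\in L^2(0,T;W'),\ w(0)=0\}.$$

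The space $X_W$ embeds in $C([0,T];L^2)$ and, by (2.1), in $L^4(Q)$, with constants independent of $W$. The Galerkin flow is $y_W=y_0+aG+w_W$, where $w_W\in X_W$ solves

$$\langle\dot w_W,z\rangle+\dot a\,(G,z)+\nu(\nabla y_W,\nabla z)+b(y_W,y_W,z)=0\quad\text{for all }z\in W. \tag{2.3}$$

Given $y^d\in L^2(Q)^2$, a measurable $\Omega_{obs}\subset\Omega$ and $\kappa\ge0$, we set

$$f_W(u)=\frac12\int_0^T\!\!\int_{\Omega_{obs}}|y_W(u)-y^d|^2\,dx\,dt+\frac\kappa2\|u\|^2 .$$

The objective is $f=f_V$, and we write $w=w_V$, $y=y_V$. The functional of [3] has $\kappa=0$.

Snapshots are measured in the Hilbert space

$$Y=\{z\in H^1(0,T;V):z(0)=0\},\qquad\|z\|_Y^2=\int_0^T\big(\|z\|_V^2+\|\dot z\|_V^2\big)\,dt .$$

The $V$-orthogonal projection $P_W$ onto $W$, applied at each time, is an orthogonal projection in $Y$. We put $D_W(z)=\|(I-P_W)z\|_Y$.

Fix $R>0$ and let $B=\{u:\|u\|\le R+1\}$. Constants may depend on $R,\Omega,T,\nu,\kappa$, the norms of $y_0,G,y^d$, the sequence $(\sigma_i)$, and later on the numerical parameters of the algorithm other than $p$. **They do not depend on $V$, $W$, $n$ or $p$**, except that $C_n$ may depend on $n$.

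**LEMMA 2.1.** *There are constants $L,C,r>0$ such that the following holds for all closed $W\subset V$, all $u\in B$ and all $s\in\mathbb R^n$.*

*(a) The function $f_W$ is smooth, and $f_W(u)$, $\|\nabla f_W(u)\|$ and $\|\nabla^2f_W(u)\|$ are at most $L$.*

*(b) The map $a\mapsto w$ takes $Z_2$ into $Y$. It has a holomorphic extension, bounded by $C$, to the ball of radius $r$ about $\Lambda u$ in the complexification of $Z_2$. In particular, $\|w''(u)[s,s]\|_Y\le C\max_i|s_i|^2$.*

*(c) We have*

$$|f_W(u)-f(u)|\le C\,D_W(w(u)), \tag{2.4}$$

$$|(\nabla f_W(u)-\nabla f(u))^Ts|\le C\big(D_W(w(u))\,\|s\|+D_W(w'(u)s)\big). \tag{2.5}$$

*Proof:* Let $a$ range over a bounded subset of $Z_1$ and put $\ell=y_0+aG$. Test (2.3) with $w_W$. Since $b(y_W,y_W,w_W)=b(\ell+w_W,\ell,w_W)$, (2.1) and Young's inequality give

$$\tfrac{d}{dt}|w_W|^2+\nu\|w_W\|_V^2\le C(1+\dot a^2+|w_W|^2).$$

Gronwall's lemma, (2.1) and (2.3) then bound $w_W$ in $X_W$ and $y_W$ in $L^4(Q)$. Existence follows by the Faedo–Galerkin method, as in [17, Ch. III, §3].

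For $v\in L^4(Q)^2$ define $\mathcal L_v:X_W\to L^2(0,T;W')$ by

$$\langle\mathcal L_ve,z\rangle=\langle\dot e,z\rangle+\nu(\nabla e,\nabla z)+b(v,e,z)+b(e,v,z).$$

By (2.1), $|b(v,e,e)+b(e,v,e)|\le\frac\nu2\|e\|_V^2+C|v|_4^4|e|^2$. The same energy argument therefore gives

$$\|e\|_{X_W}\le C\|\mathcal L_ve\|_{L^2(0,T;W')}, \tag{2.6}$$

uniformly for $v$ in bounded subsets of $L^4(Q)^2$. The parabolic operator $\mathcal L_0$ is invertible, so $\mathcal L_v$ is invertible by the method of continuity. The difference of two solutions of (2.3) is annihilated by $\mathcal L_v$, where $v$ is the mean of the two flows. Hence the solution is unique. We denote it by $S_W(a)$.

An increment $\tilde a$ of $a$ produces the increment $\tilde w$ characterized by

$$\tilde w=-\mathcal L_{y_W}^{-1}\big(K\tilde a+b(\tilde aG+\tilde w,\tilde aG+\tilde w,\cdot)\big),$$

where

$$\langle K\tilde a,z\rangle=\dot{\tilde a}\,(G,z)+\tilde a\,\big[\nu(\nabla G,\nabla z)+b(y_W,G,z)+b(G,y_W,z)\big].$$

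All linear and bilinear maps here are bounded independently of $W$. Extend them to the complexified spaces. For $\|\tilde a\|_{H^1}$ below a fixed radius, the right side is a contraction in $\tilde w$ on a small ball of fixed radius. Its iterates from zero are polynomials in $\tilde a$ and converge uniformly. Thus $S_W$ has a bounded holomorphic extension to a ball about $a$, with radius and bound independent of $W$. Cauchy's estimates and $\|\Lambda s\|_{H^2}\le\sigma\max_i|s_i|$ prove (a).

Now let $a\in Z_2$. Let a subscript $\tau$ denote delay by the time $\tau$, after extension by zero to $t<0$. Since $y_0$ is steady, $S_V(a_\tau)=w_\tau$. As $\tau\downarrow0$ we have $(a-a_\tau)/\tau\to\dot a$ in $Z_1$, and hence $(w-w_\tau)/\tau\to S_V'(a)\dot a$ in $L^2(0,T;V)$. It follows that

$$w(t)=\int_0^t\big(S_V'(a)\dot a\big)(t')\,dt' .$$

This formula defines a bounded holomorphic map into the complexification of $Y$ on a ball of fixed radius. Together with Cauchy's estimates, this proves (b).

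For (c) put $\chi=(I-P_W)w$ and $e=P_Ww-w_W\in X_W$, so that $y-y_W=\chi+e$. Let $v=(y+y_W)/2$. Subtraction of the two state equations gives, for $z\in W$,

$$\langle\mathcal L_ve,z\rangle=-(\dot\chi,z)-\nu(\nabla\chi,\nabla z)-b(v,\chi,z)-b(\chi,v,z).$$

The right side has norm at most $C\|\chi\|_Y$ in $L^2(0,T;W')$. So (2.6) yields $\|y-y_W\|_{L^4(Q)}\le CD_W(w)$, which implies (2.4).

Let primes denote derivatives in the direction $s$. Subtraction of the differentiated state equations gives

$$\begin{aligned}\langle\mathcal L_{y_W}e',z\rangle={}&-(\dot\chi',z)-\nu(\nabla\chi',\nabla z)-b(y_W,\chi',z)-b(\chi',y_W,z)\\&-b(y-y_W,y',z)-b(y',y-y_W,z).\end{aligned}$$

Since $\|y'\|_{L^4(Q)}\le C\|s\|$, we obtain $\|y'-y_W'\|_{L^4(Q)}\le C(D_W(w')+D_W(w)\|s\|)$. Inserting both error estimates in

$$\nabla f_W(u)^Ts=\int_0^T\!\!\int_{\Omega_{obs}}(y_W-y^d)\cdot y_W'\,dx\,dt+\kappa\,u^Ts \tag{2.7}$$

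proves (2.5). □

Finally we recall the POD of trajectories $\chi^1,\chi^2,\chi^3\in Y$ and their time derivatives [13]. The *modes* $\psi_1,\psi_2,\dots$ are $V$-orthonormal eigenvectors of the operator

$$\psi\mapsto\sum_j\int_0^T\big[(\psi,\chi^j)_V\,\chi^j+(\psi,\dot\chi^j)_V\,\dot\chi^j\big]\,dt$$

for its positive eigenvalues $e_1\ge e_2\ge\dots$, called the *energies*. We have $\sum_ie_i=\sum_j\|\chi^j\|_Y^2$. Among subspaces $U\subset V$ of dimension at most $M$, the span of the first $M$ modes minimizes $\sum_jD_U(\chi^j)^2$, and the minimum is $\sum_{i>M}e_i$.

## 3. The TRPOD Approach with Retained Snapshots

The method generates finite dimensional spaces $W_0\subset W_1\subset\dots\subset V$. We abbreviate

$$m_k=f_{W_k},\qquad g_k=\nabla m_k(u_k),\qquad P_k=P_{W_k},\qquad D_k=D_{W_k}.$$

The actual and predicted reductions are $ared_k=f(u_k)-f(u_k+s_k)$ and $pred_k=m_k(u_k)-m_k(u_k+s_k)$.

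**Algorithm 1: TRPOD with retained snapshots**

Choose $u_0$, $\delta_0>0$, a finite dimensional $W_0\subset V$, constants $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$, a probability $p\in[0,1]$, and $h\in(0,1)$. For $k=0,1,\dots$:

1. Compute $s_k$ by Algorithm 2.
2. Solve the state equation for $u_k+s_k$ and put $\rho_k=ared_k/pred_k$.
3. Set
$$(u_{k+1},\delta_{k+1})=\begin{cases}(u_k+s_k,\ \gamma_3\delta_k)&\text{if }\rho_k\ge\eta_2,\\(u_k+s_k,\ \gamma_2\delta_k)&\text{if }\eta_1<\rho_k<\eta_2,\\(u_k,\ \gamma_1\delta_k)&\text{if }\rho_k\le\eta_1.\end{cases}$$
4. From the available flows form
$$z_k^1=w(u_{k+1}),\qquad z_k^2=\frac{w(u_k+s_k)-w(u_k)}{\|s_k\|}.$$
With probability $1-p$ set $z_k^3=0$. Otherwise draw $\xi_k$ uniformly from $\{-1,1\}^n$ and compute the *probe*
$$z_k^3=\frac{w(u_{k+1}+h_k\xi_k)-w(u_{k+1})}{h_k},\qquad h_k=\frac{h^k}{\sqrt n}.$$
5. Compute the POD of $(I-P_k)z_k^j$, $j=1,2,3$. Obtain $W_{k+1}$ by appending its first $M_k\ge1$ modes to $W_k$. If there are no modes, set $W_{k+1}=W_k$.

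If $g_k=0$, we set $s_k=0$, $\rho_k=0$ and $z_k^2=0$. The random draws are independent of the past, and all other choices are measurable functions of what has already been computed. An iteration with $\rho_k>\eta_1$ is called *successful*.

Let $e_{k,i}$ be the energies in step 5. The size of the data missed by $W_k$ is

$$r_k=\Big(\sum_jD_k(z_k^j)^2\Big)^{1/2}=\Big(\sum_ie_{k,i}\Big)^{1/2}.$$

One mode per iteration will suffice for convergence. For the iteration bounds we use the energy criterion

$$\sum_{i\le M_k}e_{k,i}\ge\theta\,r_k^2\quad\text{for all }k, \tag{3.1}$$

with any fixed $\theta\in(0,1)$. A finite $M_k$ always achieves this.

The step is computed as in [3, 18].

**Algorithm 2: Step computation**

Fix $0<\alpha<\beta<1$, $0<\nu_1<1$, $\nu_2>0$ and $0<\mu\le1$.

*Phase 1.* Determine $\lambda_k^A$ with $\lambda_k^A\|g_k\|\le\delta_k$ and

$$m_k(u_k-\lambda_k^Ag_k)\le m_k(u_k)-\alpha\lambda_k^A\|g_k\|^2 .$$

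It must also satisfy either $\lambda_k^A\ge\min\{\nu_1\delta_k/\|g_k\|,\nu_2\}$, or $\lambda_k^A\ge\lambda_k^B$ for some $\lambda_k^B>0$ with

$$m_k(u_k-\lambda_k^Bg_k)\ge m_k(u_k)-\beta\lambda_k^B\|g_k\|^2. \tag{3.2}$$

*Phase 2.* Take $s_k=-\lambda_k^Ag_k$, or any other $s_k$ with $\|s_k\|\le\delta_k$ that achieves at least $\mu$ times the model decrease of this step.

Such steps always exist [18], and a global minimizer of $m_k$ in the trust region is one of them. In [3] the second choice in Phase 2 is allowed only for large radii. We do not need that restriction.

Our standing assumption is that, for some nonrandom $R$,

$$\|u_0\|\le R\quad\text{and}\quad\|u_k+s_k\|\le R\quad\text{for all }k. \tag{3.3}$$

All iterates and all probed controls then lie in $B$.

**LEMMA 3.1.** *If $\kappa>0$, then (3.3) holds with $R$ depending only on $\|u_0\|$ and the data, and not on $V$ or $n$. Under (3.3) there is a constant $c_0>0$ with*

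$$pred_k\ge c_0\|g_k\|\min\{\|g_k\|,\delta_k\}. \tag{3.4}$$

*Proof:* We have $\frac\kappa2\|u_k\|^2\le f(u_k)\le f(u_0)$. For $\kappa>0$, Lemma 2.1(a) therefore bounds $m_k(u_k)$. The first claim follows from $\frac\kappa2\|u_k+s_k\|^2\le m_k(u_k+s_k)\le m_k(u_k)$.

For the second claim let $g_k\ne0$. Since $pred_k\ge\mu\alpha\lambda_k^A\|g_k\|^2$, it suffices to bound $\lambda_k^B$ from below. If $\lambda_k^B\|g_k\|>1$, then $\lambda_k^B>1/L$. Otherwise $u_k-\lambda_k^Bg_k\in B$, and (3.2) with Taylor's theorem gives $\lambda_k^B\ge2(1-\beta)/L$. □

## 4. Convergence Results

We assume (3.3) throughout this section, except in Corollary 4.6. The first three lemmas are deterministic. They apply to every run, or initial part of a run, that satisfies (3.3).

We begin by showing that the total energy added to the basis is finite.

**LEMMA 4.1.** *There are constants $C_0,C$ such that $\|z_k^j\|_Y\le C_0$ and*

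$$\sum_{k=0}^\infty\ \sum_{i\le M_k}e_{k,i}\le C. \tag{4.1}$$

*For each integer $q\ge1$ there is a subspace $E\subset Y$, independent of the run, with*

$$\dim E\le C(n+1)q^n,\qquad\operatorname{dist}_Y(z_k^j,E)\le C2^{-q/2}\quad\text{for all }k,j. \tag{4.2}$$

*Proof:* Put $\Phi_0=w$ and $\Phi_i=\sigma_i^{-1}\partial w/\partial u_i$ for $1\le i\le n$, with $\Phi_i=0$ if $\sigma_i=0$. Halve the radius $r$ of Lemma 2.1(b). By Cauchy's estimate, each $\Phi_i$, as a function of $\Lambda u$, then has the extension property stated there, with a common bound $C$.

The snapshot $z_k^1$ is a value of $\Phi_0$ on $B$. The other two snapshots have the form

$$\int_0^1\sum_{i=1}^nv_i\sigma_i\Phi_i(u(t))\,dt,\qquad|v_i|\le1,\quad u(t)\in B. \tag{4.3}$$

This gives the bound $C_0$.

Choose $J$ with $2(R+1)\sum_{i>J}\sigma_i\le r/3$. Let $\varrho_i=r/(3\sigma)$ for $i\le J$ and $\varrho_i=2(R+1)$ for $i>J$. Then $\sum_i\varrho_i\sigma_i<r$. Let $\mathcal N$ be an $r/(6\sigma)$-net of the set $\{c\in B:c_i=0\text{ for }i>J\}$. This set has dimension at most $J$, so $\mathcal N$ can be chosen with cardinality bounded independently of $n$. Every $u\in B$ can be written as

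$$u_i=c_i+\varrho_ix_i,\qquad c\in\mathcal N,\quad\|x\|^2\le\tfrac14+\tfrac14=\tfrac12 .$$

Let $\Phi$ be one of the $\Phi_i$. For each $c$, it is holomorphic in $x$ near the closed unit polydisc and bounded by $C$. Its Taylor expansion and Parseval's identity on the torus give

$$\Phi(u)=\sum_{\mathbf j\in\mathbb N_0^n}t_{c,\mathbf j}\,x^{\mathbf j},\qquad t_{c,\mathbf j}\in Y,\qquad\sum_{\mathbf j}\|t_{c,\mathbf j}\|_Y^2\le C^2 .$$

Moreover,

$$\sum_{|\mathbf j|\ge q}x^{2\mathbf j}\le\sum_{l\ge q}\|x\|^{2l}\le2^{1-q}\qquad(q\ge0). \tag{4.4}$$

The operators $\Pi_k=P_{k+1}-P_k$ are mutually orthogonal projections in $Y$. The Cauchy–Schwarz inequality, (4.4) with $q=0$, and Bessel's inequality yield

$$\sum_k\sup_{u\in B}\|\Pi_k\Phi(u)\|_Y^2\le2\sum_{c\in\mathcal N}\sum_{\mathbf j}\sum_k\|\Pi_kt_{c,\mathbf j}\|_Y^2\le2C^2\,\#\mathcal N .$$

By (4.3) and Minkowski's inequality,

$$\Big(\sum_k\|\Pi_kz_k^j\|_Y^2\Big)^{1/2}\le(1+\sigma)\,(2C^2\,\#\mathcal N)^{1/2},\qquad j=1,2,3.$$

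Since $\sum_j\|\Pi_kz_k^j\|_Y^2=\sum_{i\le M_k}e_{k,i}$, this proves (4.1).

For (4.2), let $E$ be spanned by the coefficients $t_{c,\mathbf j}$ with $|\mathbf j|<q$ of all the $\Phi_i$. By (4.4) and the Cauchy–Schwarz inequality, each $\Phi_i(u)$ with $u\in B$ is within $C2^{(1-q)/2}$ of $E$. Now use (4.3). □

For $0<\tau\le1/2$, let $N(\tau)$ be the supremum, over all runs, of the number of indices $k$ with $r_k>\tau$.

**LEMMA 4.2.** *$N(\tau)$ is finite. In particular, $r_k\to0$. Under (3.1),*

$$N(\tau)\le C\tau^{-2}\qquad\text{and}\qquad N(\tau)\le C_n|\log\tau|^{n+1}. \tag{4.5}$$

*Proof:* By Lemma 4.1, all possible snapshots lie in one totally bounded subset of $Y$. Since $V$ is separable, there is a finite dimensional $U\subset V$ with $D_U(z_k^j)\le\tau/3$ for all $k,j$ and all runs. The trajectory $(I-P_k)P_Uz_k^j$ takes values in $(I-P_k)U$ and lies within $\tau/3$ of $(I-P_k)z_k^j$. Optimality of the POD therefore gives

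$$r_k^2\le e_{k,1}\dim U+\tau^2/3 .$$

So $r_k>\tau$ implies $e_{k,1}\dim U\ge\tau^2/2$, and (4.1) shows that $N(\tau)<\infty$.

Under (3.1), (4.1) gives $\sum_kr_k^2\le C/\theta$, which implies the first bound in (4.5).

For the second bound, let $c>0$ be a small constant depending only on $\theta$. By (4.2) there is a space $E$ with $\dim E\le C_n|\log\tau|^n$ such that every snapshot is within $c\tau$ of $E$. On $E$ consider the positive definite quadratic forms

$$A_k(x)=D_k(x)^2+(c\tau/C_0)^2\|x\|_Y^2 .$$

They satisfy $A_{k+1}\le A_k$. Suppose that $r_k>\tau$, and let $x^j$ be the orthogonal projection of $z_k^j$ onto $E$. By (3.1), $\sum_jD_{k+1}(z_k^j)^2\le(1-\theta)r_k^2$. Hence

$$\sum_jA_k(x^j)\ge(1-\sqrt3c)^2r_k^2,\qquad\sum_jA_{k+1}(x^j)\le\big[(\sqrt{1-\theta}+\sqrt3c)^2+3c^2\big]r_k^2 .$$

For small $c$ it follows that $A_{k+1}(x)\le(1-\theta/2)A_k(x)$ for some $x\ne0$. All eigenvalues of $A_{k+1}$ relative to $A_k$ lie in $(0,1]$, so

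$$\det A_{k+1}\le(1-\theta/2)\det A_k .$$

In an orthonormal basis of $E$, the eigenvalues of every $A_k$ lie between $(c\tau/C_0)^2$ and $1+(c\tau/C_0)^2$. Therefore

$$N(\tau)\le\frac2\theta\,\dim E\,\log\Big(1+\frac{C_0^2}{c^2\tau^2}\Big)\le C_n|\log\tau|^{n+1}.\qquad\square$$

The next lemma takes the place of the hypothesis (1.1).

**LEMMA 4.3.** *We have*

$$|(g_k-\nabla f(u_k))^Ts_k|\le C(r_k+\|s_k\|)\|s_k\|. \tag{4.6}$$

*There is a constant $c_1\in(0,1]$ with the following property. If $0<\varepsilon\le1$ and $\|g_k\|\ge\varepsilon$, then each of the conditions*

$$\text{(i)}\ \ \max\{r_k,\delta_k\}\le c_1\varepsilon,\qquad\qquad\text{(ii)}\ \ r_k\le c_1^2\varepsilon^2$$

*implies $\rho_k\ge\eta_2$.*

*Proof:* Whether or not the step is accepted, both $w(u_k)$ and $w(u_k+s_k)$ have the form $z_k^1+tz_k^2$ with $|t|\le2R$. Thus $D_k$ is at most $Cr_k$ at both. Lemma 2.1(b) gives

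$$\big\|w'(u_k)s_k-\|s_k\|z_k^2\big\|_Y\le C\|s_k\|^2 .$$

Now (2.5) proves (4.6).

We estimate $ared_k-pred_k$ in two ways: by (4.6) and Taylor's theorem, and by (2.4) at both endpoints of the step. This gives

$$|ared_k-pred_k|\le C_1\min\{(r_k+\delta_k)\delta_k,\ r_k\}.$$

Put $c_1=\min\{1,c_0(1-\eta_2)/(2C_1)\}$.

In case (i), (3.4) gives $pred_k\ge c_0\varepsilon\delta_k$, so $|\rho_k-1|\le2C_1c_1/c_0\le1-\eta_2$. In case (ii) we may assume $\delta_k>c_1\varepsilon$, since otherwise (i) applies. Then $pred_k\ge c_0c_1\varepsilon^2$, and $|\rho_k-1|\le C_1c_1/c_0\le1-\eta_2$. □

The steps control the gradient error in their own directions. The probes control it in all directions. Define

$$d_k=D_k(w(u_{k+1}))+\max_{\|s\|=1}D_k(w'(u_{k+1})s).$$

Since $D_{k+1}\le D_k$, (2.5) gives a constant $C_2$ with

$$\|\nabla m_k(u_{k+1})-\nabla f(u_{k+1})\|\le C_2d_k,\qquad\|g_{k+1}-\nabla f(u_{k+1})\|\le C_2d_k. \tag{4.7}$$

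**LEMMA 4.4.** *If $p>0$ and $0<\tau\le1/2$, then*

$$\mathbb E\,\#\{k:d_k>\tau\}\le C|\log\tau|+\frac{16}{3p}\,N(\tau/8).$$

*In particular, $d_k\to0$ almost surely.*

*Proof:* By Lemma 2.1(b), a probe satisfies $\|z_k^3-w'(u_{k+1})\xi_k\|_Y\le Ch^k$. This is at most $\tau/8$ for $k\ge k_\tau$, where $k_\tau\le C|\log\tau|$.

Fix $k\ge k_\tau$ and condition on everything that precedes the random draws of iteration $k$. This determines $d_k$. Suppose that $d_k>\tau$.

If $D_k(w(u_{k+1}))>\tau/2$, then $r_k>\tau/2$. Otherwise the operator $F=(I-P_k)w'(u_{k+1}):\mathbb R^n\to Y$ has norm greater than $\tau/2$. Choose a unit vector $z\in Y$ such that $v=F^*z$ has $\|v\|>\tau/2$. Then $\|F\xi_k\|_Y\ge|v^T\xi_k|$. We have $\mathbb E(v^T\xi_k)^2=\|v\|^2$ and $\mathbb E(v^T\xi_k)^4\le3\|v\|^4$, so the Paley–Zygmund inequality gives

$$\mathbb P\big(|v^T\xi_k|\ge\|v\|/2\big)\ge\tfrac13\big(\tfrac34\big)^2=\tfrac3{16}.$$

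If a probe is made and this event occurs, then $r_k\ge D_k(z_k^3)>\tau/4-\tau/8$.

In both cases $r_k>\tau/8$ with conditional probability at least $3p/16$. Summing over $k$, we obtain

$$\frac{3p}{16}\sum_{k\ge k_\tau}\mathbb P(d_k>\tau)\le\sum_k\mathbb P(r_k>\tau/8)\le N(\tau/8).$$

This is the stated bound. The count is thus almost surely finite for each $\tau=2^{-l}$, which gives $d_k\to0$. □

We can now prove the main result.

**THEOREM 4.5.** *Apply Algorithm 1, with any $M_k\ge1$, to the problem of section 2. Assume that $\kappa>0$ or, more generally, that (3.3) holds. Then, for every $p\in[0,1]$ and every run,*

$$\lim_{k\to\infty}\|g_k\|=0 .$$

*If $p>0$, then also*

$$\lim_{k\to\infty}\|\nabla f(u_k)\|=0\quad\text{almost surely.}$$

*Proof:* Fix a run. Let $W_\infty$ be the closure of $\bigcup_kW_k$ and put $m_\infty=f_{W_\infty}$. By dominated convergence, $D_k(z)\to0$ for every $z\in Y$ with values in $W_\infty$. Lemma 2.1(c), applied with $W_\infty$ in place of $V$, therefore gives $\nabla m_k\to\nabla m_\infty$ pointwise on $B$. These gradients have a common Lipschitz constant and $B$ is compact, so the convergence is uniform.

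Suppose that $g_k\not\to0$. Then $\{u_k\}$ has an accumulation point $\bar u$ with $\nabla m_\infty(\bar u)\ne0$. Hence there are $\varepsilon\in(0,1]$, $\varrho>0$ and $k_0$ such that

$$\|g_k\|\ge\varepsilon\quad\text{whenever }k\ge k_0\text{ and }\|u_k-\bar u\|\le2\varrho .$$

If such an iteration is successful, (3.4) gives

$$f(u_k)-f(u_{k+1})\ge\eta_1c_0\,\varepsilon\min\{\varepsilon,\delta_k\}. \tag{4.8}$$

The values $f(u_k)$ are nonincreasing and have a limit $f_*\ge0$. Increase $k_0$ so that

$$\|u_{k_0}-\bar u\|\le\varrho\qquad\text{and}\qquad f(u_{k_0})-f_*<\eta_1c_0\,\varepsilon\min\{\varepsilon,\varrho\}.$$

By (4.8), the radii of all successful iterations $k\ge k_0$ with $\|u_k-\bar u\|\le2\varrho$ sum to less than $\varrho$. By induction the iterates never leave this ball. Thus $\|g_k\|\ge\varepsilon$ for all $k\ge k_0$.

By Lemma 4.2, $r_k\le c_1\varepsilon$ for large $k$. By Lemma 4.3, the radius can then be reduced only if $\delta_k>c_1\varepsilon$. Hence $\inf_k\delta_k>0$, and so infinitely many iterations are successful. Now (4.8) contradicts $f\ge0$. This proves the first assertion.

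The second assertion follows from the first, (4.7) and Lemma 4.4. □

For $\kappa=0$ the trial controls need not be bounded. The curvature hypothesis of [3, Theorem 4.4] implies that

$$\omega_k=\frac{2\big(m_k(u_k-\lambda_k^Bg_k)-m_k(u_k)+\lambda_k^B\|g_k\|^2\big)}{\|\lambda_k^Bg_k\|^2}\le c_b \tag{4.9}$$

for a constant $c_b>0$, whenever $\lambda_k^B$ is used. Part (a) below therefore gives the conclusion of that theorem for Algorithm 1 with the gradient error condition deleted.

**COROLLARY 4.6.** *Let $\kappa=0$, and do not assume (3.3).*

*(a) If (4.9) holds, or if all steps are those of Phase 1, then $\liminf\|g_k\|=0$.*

*(b) If $p>0$, then $\nabla f(u_k)\to0$ almost surely on the event that the trial controls are bounded.*

*Proof:* (a) Suppose that $\|g_k\|\ge\varepsilon>0$ for large $k$. We show that the run satisfies (3.3) for some $R$. This contradicts the first part of Theorem 4.5, whose proof concerns a single run.

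Under (4.9), inequality (3.2) gives $\lambda_k^B\ge2(1-\beta)/c_b$. So (3.4) holds, with another constant, without (3.3). By (4.8), the radii of the successful iterations are summable. Only these iterations move the iterate or enlarge the radius. Hence $\{u_k\}$ and $\{\delta_k\}$ are bounded.

For Phase 1 steps, $pred_k\ge\alpha\varepsilon\|s_k\|$ for large $k$. So the accepted steps have finite total length, and $\{u_k\}$ is bounded. All steps are then bounded, because $pred_k\le m_k(u_k)$ and Lemma 2.1(a) applies.

(b) Fix an integer $R\ge\|u_0\|$. Restrict the sums in the proof of Lemma 4.4 to those $k$ for which all trial controls up to $u_k+s_k$ have norm at most $R$. This event is determined before the draws of iteration $k$, so the proof is unchanged. Thus $d_k\to0$ almost surely on the event (3.3). On that event $g_k\to0$ as well. Use (4.7) and take the union over $R$. □

We turn to the number of iterations. Let $K_\varepsilon$ be the first index with $\|\nabla f(u_k)\|\le\varepsilon$.

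**THEOREM 4.7.** *In addition to the assumptions of Theorem 4.5, let $\gamma_3>1$ and let (3.1) hold. Let $0<\varepsilon\le1/2$.*

*(a) In every run, $\|g_k\|<\varepsilon$ for some $k\le C\varepsilon^{-2}$.*

*(b) If $p>0$, then $\mathbb EK_\varepsilon\le Cp^{-1}\varepsilon^{-2}$.*

*(c) Let $p>0$, and suppose that every step with $g_k\ne0$ also satisfies*

$$\|s_k\|\ge\delta_k/2\qquad\text{or}\qquad\|\nabla m_k(u_k+s_k)\|\le\varepsilon/2. \tag{4.10}$$

*Then $\mathbb EK_\varepsilon\le C_np^{-1}|\log\varepsilon|^{n+1}$.*

*Proof:* Fix an integer $K$ and let

$$\mathcal B=\{k<K:\ \|g_k\|<\varepsilon\ \text{ or }\ r_k>c_1\varepsilon\}.$$

Put $\bar\delta=\gamma_1c_1\varepsilon$ and $x_k=|\log(\delta_k/\bar\delta)|$. Then $x_0\le C|\log\varepsilon|$, and every iteration changes $x_k$ by at most a constant. By Lemma 4.3, an index $k<K$ outside $\mathcal B$ belongs to one of three classes.

* If $\delta_k\le\bar\delta/\gamma_3$, then $\rho_k\ge\eta_2$ and $x_{k+1}=x_k-\log\gamma_3$.
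* If the iteration is unsuccessful, then $\delta_k>c_1\varepsilon$ and $x_{k+1}=x_k-\log(1/\gamma_1)$.
* Otherwise it is successful with $\delta_k>\bar\delta/\gamma_3$. By (4.8) there are at most $C\varepsilon^{-2}$ such indices.

Since $x_K\ge0$, we conclude that

$$K\le C(\varepsilon^{-2}+\#\mathcal B). \tag{4.11}$$

If $\|g_k\|\ge\varepsilon$ for all $k<K$, then $\#\mathcal B\le N(c_1\varepsilon)$. With (4.5), this proves (a).

For (b), apply (4.11) with $\varepsilon/2$ in place of $\varepsilon$ and any finite $K\le K_\varepsilon$. If $1\le k<K$ and $\|g_k\|<\varepsilon/2$, then $C_2d_{k-1}>\varepsilon/2$ by (4.7). Hence

$$K_\varepsilon\le C\big(\varepsilon^{-2}+N(c_1\varepsilon/2)+\#\{k:C_2d_k>\varepsilon/2\}\big).$$

Take expectations and use Lemmas 4.2 and 4.4.

For (c), call $k$ *exceptional* if $k=0$, or $r_k>c_1^2\varepsilon^2/4$, or $C_2\max\{d_{k-1},d_k\}>\varepsilon/2$. Let $X$ be the number of exceptional indices. Lemmas 4.2 and 4.4 give

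$$\mathbb EX\le C_np^{-1}|\log\varepsilon|^{n+1}.$$

Let $k<K_\varepsilon-1$ be nonexceptional. Then $\|g_k\|\ge\varepsilon/2$ by (4.7), and $\rho_k\ge\eta_2$ by Lemma 4.3(ii). We claim that $\delta_k\le4R$. Otherwise $\|s_k\|\le2R<\delta_k/2$, so (4.10) and (4.7) give $\|\nabla f(u_{k+1})\|\le\varepsilon$, contrary to $k+1<K_\varepsilon$.

All earlier nonexceptional iterations also multiply the radius by $\gamma_3$. Hence

$$\delta_0\,\gamma_3^{\,k-X}\gamma_1^{\,X}\le\delta_k\le4R,$$

and so $k\le C(1+X)$. Adding the exceptional indices gives $K_\varepsilon\le C(1+X)$, which proves (c). □

*Remark:* Condition (4.10) involves only the reduced model. Every local minimizer of the trust-region subproblem satisfies it. In particular, it holds for the exact subproblem solution in the outline algorithm of [3].

## 5. Examples

Two examples show the role of the changes in steps 4 and 5. Let $n=1$, $\varphi_1\ne0$, $\kappa>0$ and $\Omega_{obs}=\Omega$. Assume that $G$ has nonzero boundary values and is not $L^2$-orthogonal to $V$.

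Consider a control $u_0$ and a finite dimensional space $W\subset V$ with $w_W'(u_0)\ne w'(u_0)$. The sensitivities $y'(u_0)$ and $y_W'(u_0)$ are different and have the same nonzero boundary values. Hence they are linearly independent in $L^2(Q)^2$. By (2.7), the pair $(f'(u_0),f_W'(u_0))$ can be given any prescribed value by a choice of $y^d$.

One such case is $u_0=0$, $W=\{0\}$, which is the POD space of the trajectory $w(0)=0$. Indeed, if $w'(0)$ vanished, (2.3) would give

$$\dot\varphi_1\,(G,z)+\varphi_1\big[\nu(\nabla G,\nabla z)+b(y_0,G,z)+b(G,y_0,z)\big]=0\quad\text{for all }z\in V.$$

For $z$ with $(G,z)\ne0$, this equation and $\varphi_1(0)=0$ would force $\varphi_1=0$.

**Example 1.** *With the snapshot rule of [3], condition (1.1) cannot be dropped.* Let $W$ be the POD space computed from the flow at $u_0$, and suppose that $w_W'(u_0)\ne w'(u_0)$. The space $W$ does not depend on $y^d$. Choose $y^d$ such that $f'(u_0)=1$ and $f_W'(u_0)=-1$.

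For small $\delta_0$, the function $f$ is increasing and $f_W$ is decreasing on the trust region. Every step that reduces the model therefore raises $f$ and is rejected. The method of [3] keeps its model after a rejection, so $|g_k|=1$ for all $k$. The other hypotheses of [3, Theorem 4.4] hold, since the level set is bounded and $f$ and the single model are smooth.

**Example 2.** *The second assertion of Theorem 4.5 fails for $p=0$.* Take $u_0=0$ and $W_0=\{0\}$, and choose $y^d$ such that $f'(0)=1$ and $f_{W_0}'(0)=0$. Then $g_0=0$ and all snapshots vanish. Without probes, neither the iterate nor the model ever changes, and $f'(u_k)=1$ for all $k$.

## 6. Discussion and Concluding Remarks

For the flow problem considered here, the accuracy of the POD gradient along the steps follows from the iteration itself. The flow computed for the acceptance test already contains the information needed to correct the model in the step direction. Retaining it removes the gradient error condition at no cost in flow solutions. Random probes at any fixed positive frequency then give stationarity for the full problem when the trial controls are bounded.

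This also addresses the question in [3] of how to include sensitivity information without harming the state approximation. Difference quotients enter only through modes orthogonal to the current basis, so the error bound (2.4) never deteriorates.

The results have limits. They use the Galerkin structure and do not apply to arbitrary model functions. Time is not discretized, spatial discretizations must be divergence-free, and impulsive starts and discontinuous boundary profiles are excluded. The cavity computations of [3] are therefore not covered as they stand.

Uniformity in $n$ depends on (2.2), which amounts to a strong norm on the controls, and the constants may be large for small viscosity. With $M_k=1$ the model order at iteration $k$ is at most $\dim W_0+k$, but we give no bound on the order under (3.1). Finally, a small $g_k$ does not by itself certify a small true gradient, and we have not tested the method numerically.
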